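# BurstNudge and Exchange: Stochastically Improving upon FCFS in Every Stable Known-Size M/G/k Except the M/D/1

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduling policy stochastically improves upon First-Come First-Served (FCFS) if it lowers the probability that response time exceeds $t$, for every $t$ above the minimum job size. The Nudge policy achieves this in the M/G/1 when job sizes are continuous, light-tailed, and can be arbitrarily small. Is improvement still possible with heavy tails? With a positive minimum size? With a second server?

We determine exactly when FCFS can be stochastically improved upon in a stable GI/GI/k queue with known job sizes and *regular* arrivals, a class that includes Poisson and all phase-type renewal arrivals. Job sizes need only have a finite mean. If they are not deterministic, a nonpreemptive policy, BurstNudge, is an improvement for every $k$ and at every load. For bounded sizes it also lowers the asymptotic tail by a constant factor. If sizes are deterministic, no nonpreemptive policy is an improvement, and a preemptive one exists exactly when $k\ge2$. Finally, for one server and sizes that can be arbitrarily small, we show that Nudge itself needs neither light tails nor more than two size classes. This answers a question of Grosof, Yang, Scully and Harchol-Balter.

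## 1 Introduction

### 1.1 The Case for Stochastic Improvement

Replacing FCFS usually involves a tradeoff: some percentiles of response time get better and others get worse. A stochastic improvement has no such tradeoff. Whatever threshold an operator cares about, no more jobs exceed it than before.

Grosof, Yang, Scully and Harchol-Balter [1] showed that FCFS admits such an improvement. Their policy, Nudge, lets a small job pass one large job directly ahead of it. Their main result [1, Theorem 4.2] assumes one server, Poisson arrivals, and a continuous, class I light-tailed size distribution whose support reaches down to zero.

### 1.2 The Case for Many Servers and Arbitrary Job Sizes

Many FCFS queues fall outside these assumptions. They have several servers, or heavy-tailed sizes, or a fixed overhead that keeps sizes away from zero. Each feature creates an obstacle.

- With several servers, reordering two jobs can change the servers they use, and hence the waiting times of later jobs. There is also no general formula for the FCFS waiting time.
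- With heavy tails, the waiting time density is not within constant factors of an exponential, which the proof in [1] requires.
- With a positive minimum size, the delay to the passed job cannot be made negligible. With deterministic sizes there are no small jobs at all.

This raises the question:

> *In which queues can FCFS be stochastically improved upon?*

### 1.3 Our Answer: BurstNudge and Exchange

For stable GI/GI/k queues with known sizes and regular arrivals (Definition 3.2), the following table says whether an improvement exists.

| Job sizes | Servers | Without preemption | With preemption |
|---|---|---|---|
| not deterministic | any $k$ | yes | yes |
| deterministic | $k\ge2$ | no | yes |
| deterministic | $k=1$ | no | no |

The first row comes from *BurstNudge*. It swaps a large job with a small one only if FCFS would run them back to back on the same server, so no third job is affected. It also requires both to arrive in one short burst. The large job's new response time is then almost the small job's old one, so the swap hurts only on a narrow range of thresholds. To compare the loss with the gain, we prove that the FCFS waiting time density never falls faster than a fixed exponential rate, up to a constant factor.

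The second row comes from *Exchange*. In selected states where all servers are about to finish, it lets an arrival preempt a running job. This evens out the servers' workloads and helps later arrivals.

### 1.4 Contributions and Roadmap

Section 3 defines the model and policies, and Section 4 states the results. All of them assume known sizes and regular arrivals.

- Section 5 proves that BurstNudge improves upon FCFS when sizes are not deterministic.
- Sections 6 and 7 settle deterministic sizes.
- Section 8 proves that BurstNudge's improvement is multiplicative in the asymptotic tail, if sizes are bounded or if FCFS's waiting and response times have matching exponential tails.
- Section 9 proves that two-class Nudge improves upon FCFS on one server whenever sizes can be arbitrarily small.

## 2 Prior Work

### 2.1 Stochastic Improvement: One Server and Light Tails

The closest result is the theorem of [1] described above. Its proof uses four size classes, and that paper asks whether two suffice. Van Houdt [2] derives the response time distribution of a generalization, Nudge-$K$, in an M/G/1 with two phase-type job classes. He shows numerically that stochastic improvement occurs under much weaker conditions than those of [1]. Simulations of Boost [3] suggest the same. We know of no earlier proof of stochastic improvement upon FCFS for several servers, or for general heavy-tailed sizes.

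### 2.2 Asymptotic Tails: Strong Results, but Only in the Limit

Yu and Scully [3] prove that $\gamma$-Boost attains the optimal tail constant in the light-tailed M/G/1. Related work covers job types [4, 5] and unknown sizes [6]. For several servers, Yu et al. [7] prove that Boost is tail-optimal in heavy traffic, and Li, Harchol-Balter and Scheller-Wolf [8] treat heavy-tailed sizes. These optimality theorems concern $t\to\infty$ and do not compare policies at every threshold. We do compare at every threshold, but we do not optimize the tail constant.

### 2.3 Techniques: What We Borrow

Swapping a single pair, and counting the jobs that cross a threshold in each direction, are ideas from [1]. Letting a swap depend on the time between arrivals is an idea from [3].

Exchange uses the move behind the SEK policy of Grosof and Hurtado-Lange [9]: when $k$ jobs are nearly finished and one longer job is present, serve the longer job early. They use it to beat the *mean* response time of multiserver SRPT, which coincides with FCFS for deterministic sizes. To improve every threshold, we mix two versions of the move.

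## 3 Model

### 3.1 Notation

There are $k\ge1$ servers of unit speed. Job $i$ arrives at time $a_i$ and has size $S_i>0$. The gaps $A_i=a_{i+1}-a_i$ and the sizes form independent i.i.d. sequences, distributed as $A$ and $S$. Both have finite mean, and
$$\rho=\frac{\mathbf E[S]}{k\,\mathbf E[A]}<1.$$
Let $s_{\min}$ be the infimum of the support of $S$.

A policy learns each size on arrival and may randomize. A job uses one server at a time. A *nonpreemptive* policy runs each job to completion on one server. A *preemptive* policy may pause a job and resume it on any server at no cost. We consider policies in steady state, so the response times under a policy $\pi$ have a common distribution $T^\pi$.

### 3.2 Stochastic Improvement

Write
$$\Delta^\pi(t)=\mathbf P\{T^{\mathsf{FCFS}}>t\}-\mathbf P\{T^\pi>t\}.$$

**Definition 3.1** (from [1])**.** A policy $\pi$ *stochastically improves upon* FCFS if $\Delta^\pi(t)>0$ for all $t>s_{\min}$. Its *asymptotic tail improvement ratio* is
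$$\mathsf{AsymTIR}=\liminf_{t\to\infty}\frac{\Delta^\pi(t)}{\mathbf P\{T^{\mathsf{FCFS}}>t\}}.$$

### 3.3 Regular Arrivals

**Definition 3.2.** Arrivals are *regular* if $A$ has a density $\psi$ that is positive on $(0,\infty)$, and $e^{\kappa s}\psi(s)$ is nondecreasing there for some $\kappa\ge0$.

**We assume regular arrivals throughout.** Poisson arrivals are regular. So is every phase-type density $\boldsymbol\alpha e^{\mathbf Ts}\mathbf t$, because $\mathbf T+\kappa\mathbf I$ has nonnegative entries for large $\kappa$. Lognormal densities and gamma densities of shape at least one also qualify. Some assumption on arrivals is needed: if gaps always exceed sizes, nobody waits and there is nothing to improve.

Regularity gives $1\ge\int_s^{s+1}\psi\ge e^{-\kappa}\psi(s)$, so $\bar\psi=\sup\psi$ is finite. It also bounds $\psi$ away from zero on compact subsets of $(0,\infty)$.

Let $\psi_m$ be the density of a sum of $m$ gaps, set to zero on $(-\infty,0]$. By convolution, $\psi_m\le\bar\psi$, and $\psi_m$ is also bounded away from zero on compact subsets of $(0,\infty)$.

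### 3.4 Characterizing the FCFS Waiting Time

FCFS is equivalent to assigning each job on arrival to the server with the least work, with each server working in arrival order. We break ties by server number. Let $V_i$ be the vector of workloads that job $i$ finds, so its waiting time is $W_i=\min V_i$. The vector $V_i$ is independent of $(S_j,A_j)_{j\ge i}$.

We use two standard facts.

- The sorted workload vector is monotone in its initial condition [10].
- If $\rho<1$ and $\mathbf P\{A>S\}>0$, the number of arrivals between visits of $V_i$ to the zero vector has finite mean [11; 12, Chapter XII].

The second fact applies because $A$ is unbounded. Hence FCFS has a unique steady state, and its waiting time $W$ satisfies $\mathbf P\{W=0\}>0$.

Fix $0<s_1<s_2$ with $\mathbf P\{s_1\le S\le s_2\}>0$, and define
$$\beta=\mathbf P\{s_1\le S\le s_2\}\,\mathbf P\Big\{A\le\frac{s_1}{2k}\Big\},\qquad
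\delta=\frac{2k}{s_1}\ln\frac2\beta,\qquad
H=\frac{e^{\kappa+2\delta}(2/\beta)^k}{\beta\inf_{[1,\,1+2s_2]}\psi}.$$
The next lemma, proved in Appendix A, takes the place of the exponential bounds in [1].

**Lemma 3.3.** *On $(0,\infty)$, $W$ has a strictly positive density $f$ satisfying*
$$f(w)\le He^{\delta(v-w)}f(v)\qquad\text{for all }0<w\le v.\tag{1}$$

In particular $H\ge1$. We set $f=0$ on $(-\infty,0]$, so (1) holds for all real $w\le v$.

### 3.5 Scheduling Algorithm: BurstNudge

BurstNudge has thresholds $0<x_1<x_2\le x_3<2x_2$ and a window $\varepsilon>0$. A job is *small* if its size is at most $x_1$, and *large* if its size is in $[x_2,x_3]$. Let $p_s$ and $p_\ell$ be the probabilities of these classes, and let $N=2k-1$.

BurstNudge assigns jobs to the same servers as FCFS. The *successor* of a job is the next job assigned to its server. When a large job $i$ is due to start, BurstNudge checks two conditions:

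1. The next $N$ arrivals came in a burst: $a_{i+N}-a_i<\min(\varepsilon,W_i)$.
2. The successor of job $i$ is one of those $N$ jobs, and is small.

If both hold, the server runs the successor and then job $i$, and we say that job $i$ is *passed*. Otherwise it runs job $i$ as usual.

Both conditions can be checked at time $a_i+W_i$. Swapped pairs are disjoint, because no job is both small and large. Each pair occupies its server for the same interval as under FCFS, so every other job keeps its FCFS response time.

### 3.6 Scheduling Algorithm: Exchange

Exchange is for $k\ge2$ and deterministic sizes. Rescale time so that $S=1$.

Suppose an arrival finds exactly $k$ jobs, all in service. Let $r$ and $r'$ be their smallest and largest remaining sizes. In an *exchange*, the arrival preempts the job with remaining size $r'$. That job resumes $r$ time units later, on the first server to become free. Later arrivals are served in FCFS order.

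The policy simulates an FCFS system alongside the real one. A *cycle* begins when an arrival finds both empty. Number the jobs of a cycle $1,2,\dots$ and set $a_1=0$. For a parameter $0<h\le1/104$, define two scenarios.

- **Scenario I:** $a_k\le h$ and $a_{k+1}\in[1-2h,\,1-h]$.
- **Scenario II:** $a_k\le h$, $\ a_{2k-1}\le\frac12$, $\ a_k+1-a_{2k}\in[\frac14,\frac13]$, and $a_{2k+1}\in[2-6h,\,2-5h]$.

The scenarios are disjoint because $k+1\le2k-1$. Their probabilities $P_{\rm I}$ and $P_{\rm II}$ are positive. Let $\alpha=\min\{P_{\rm I},\,P_{\rm II}/(2\bar\psi h)\}$.

In Scenario I, job $k+1$ makes an exchange with probability $\alpha/P_{\rm I}$. In Scenario II, job $2k+1$ makes one with probability $2\bar\psi h\alpha/P_{\rm II}$. In all other respects Exchange follows FCFS.

## 4 Main Results

### 4.1 Exactly When FCFS Can Be Improved Upon

We begin with sizes that vary.

**Theorem 4.1 (Improvement by BurstNudge).** *Let $k\ge1$, and let the thresholds satisfy $p_s,p_\ell>0$. Such thresholds exist whenever $S$ is not deterministic. If*
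$$0<\varepsilon\le\frac{p_\ell^{\,2k-2}(x_2-x_1)e^{-\delta x_3}}{4H},\tag{2}$$
*then BurstNudge stochastically improves upon FCFS. Moreover, for $t\ge x_2+\varepsilon$,*
$$\Delta^{\mathsf{BurstNudge}}(t)\ge\tfrac12\,p_s\,p_\ell^{\,2k-1}\,\mathbf P\{a_N-a_0<\varepsilon\}\;\mathbf P\{t-x_2<W\le t-x_1\}.\tag{3}$$

For deterministic sizes, the answer depends on preemption and on $k$.

**Theorem 4.2 (Improvement by Exchange).** *Let $S$ be deterministic and $k\ge2$. For all sufficiently small $h$, Exchange stochastically improves upon FCFS.*

**Theorem 4.3 (Impossibility).** *Let $S$ be deterministic. Suppose that $\pi$ is nonpreemptive or that $k=1$. If $\Delta^\pi(t)\ge0$ for all $t$, then $\Delta^\pi(t)=0$ for all $t$.*

Together these three theorems give the classification.

**Corollary 4.4.** *Consider a stable GI/GI/k queue with known sizes and regular arrivals.*

1. *Some nonpreemptive policy stochastically improves upon FCFS if and only if $S$ is not deterministic.*
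2. *Some policy, possibly preemptive, does so if and only if $S$ is not deterministic or $k\ge2$.*

### 4.2 BurstNudge Improves upon FCFS Asymptotically

We next ask whether the relative improvement persists as $t\to\infty$.

**Theorem 4.5 (Asymptotic Improvement).** *In the setting of Theorem 4.1, $\mathsf{AsymTIR}>0$ under either of the following conditions:*

- *(a) for some $C,\theta>0$, $\mathbf P\{W>t\}\sim Ce^{-\theta t}$ and $\mathbf P\{T^{\mathsf{FCFS}}>t\}=O(e^{-\theta t})$;*
- *(b) $S$ is bounded.*

Condition (a) includes the class I M/G/1 studied in [1].

### 4.3 Nudge Needs Only Two Classes

On one server, *two-class Nudge* with cutoff $x$ is the policy $\mathsf{Nudge}(x,x,\infty)$ of [1]. Job $i+1$ passes job $i$ exactly when $S_i\ge x$, $S_{i+1}<x$ and $A_i\le W_i$.

**Theorem 4.6 (Two-Class Nudge).** *Let $k=1$ and $s_{\min}=0$. For all sufficiently small $x>0$, two-class Nudge with cutoff $x$ stochastically improves upon FCFS.*

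This removes the light-tail and continuity assumptions from [1, Theorem 4.2], and it answers that paper's question about two classes.

## 5 Proof of Theorem 4.1: Improvement by BurstNudge

We first express $\Delta^\pi(t)$ through a single swapped pair. We then show that the chance of a swap depends on the workload vector only through $W$, up to a constant factor. Lemma 3.3 then lets us compare the gain with the loss.

### 5.1 Intermediate Lemmas

Tag job $0$ and write $W=W_0$. Let $\mathcal P$ be the event that job $0$ is passed. On $\mathcal P$, let $X=S_0$, let $Y$ be the size of the passing job, and let $G$ be the time between the two arrivals.

**Lemma 5.1.** *If $\pi$ is BurstNudge or two-class Nudge, then*
$$\Delta^\pi(t)=\mathbf E\big[\mathbf 1(W-G+Y\le t<W-G+X+Y)-\mathbf 1(W+X\le t<W+X+Y);\ \mathcal P\big].\tag{4}$$

*Proof.* Let $d_i=\mathbf 1(T_i^{\mathsf{FCFS}}>t)-\mathbf 1(T_i^\pi>t)$, so that $\Delta^\pi(t)=\mathbf E[d_0]$. The variable $d_0$ vanishes unless job $0$ is passed, or passes a job $-j$ with $1\le j\le N$. By stationarity,
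$$\mathbf E[d_0;\ 0\text{ passes }{-j}]=\mathbf E[d_j;\ j\text{ passes }0].$$
So $\Delta^\pi(t)$ is the expected sum of $d_i$ over the two jobs of the pair, on $\mathcal P$. The passing job's response time falls from $W-G+X+Y$ to $W-G+Y$. The passed job's rises from $W+X$ to $W+X+Y$. ∎

Define $q(w)=\mathbf P\{a_N-a_0<\min(\varepsilon,w)\}$ and $\eta=p_\ell^{\,2k-2}$. The function $q$ is nondecreasing, zero for $w\le0$, and positive for $w>0$.

**Lemma 5.2.** *Under BurstNudge there is a function $\xi$ with values in $[\eta,1]$ such that, when job $0$ is large, every Borel set $C\subseteq(0,x_1]$ satisfies*
$$\mathbf P\{\mathcal P,\ Y\in C\mid V_0,S_0\}=q(W)\,\xi(V_0,S_0)\,\mathbf P\{S\in C\}.$$

*Proof.* Start from $V_0$ and assign jobs $0,1,2,\dots$ by the least-work rule, but let no time pass. Let $J\ge1$ be the first later job that this procedure sends to job $0$'s server.

On the burst event $\{a_N-a_0<\min(\varepsilon,W)\}$, all servers stay busy from $a_0$ to $a_N$. Their workloads therefore drain equally, and the true assignments of jobs $0,\dots,N$ agree with the procedure. So a large job $0$ is passed exactly when the burst occurs, $J\le N$, and $S_J\le x_1$.

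Condition on $(V_0,S_0)$. The burst depends only on the gaps and has probability $q(W)$. The pair $(J,S_J)$ depends only on the sizes. The event $\{J=j\}$ is determined by $S_1,\dots,S_{j-1}$, so it is independent of $S_j$. This gives the formula, with $\xi=\mathbf P\{J\le N\mid V_0,S_0\}$.

To see that $\xi\ge\eta$, suppose jobs $1,\dots,2k-2$ are all large, which has probability $\eta$. If one of them goes to job $0$'s server, then $J\le N$. Otherwise that server's workload stays at $W+S_0<W+2x_2$. Every other server starts with at least $W$, so after two large jobs it has at least $W+2x_2$ and receives no third. Thus each of the other $k-1$ servers receives exactly two, and job $N$ goes to job $0$'s server. ∎

### 5.2 Main Proof

*Existence of thresholds.* Take two points $s<s'$ in the support of $S$. Choose $x_1\in(s,s')$, then $x_2\in(\max\{x_1,2s'/3\},\,s')$, and set $x_3=4s'/3$. Then $x_3<2x_2$ and $p_s,p_\ell>0$.

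*Gain and loss.* Since $Y<X$, the integrand in (4) equals
$$\mathbf 1(W-G+Y\le t<W+X)-\mathbf 1(W-G+X+Y\le t<W+X+Y).$$
On $\mathcal P$ we have $0\le G<\varepsilon$ and $X\ge x_2$, so the integrand is at least
$$\mathbf 1(Y\le t-W<x_2)-\mathbf 1(X+Y-\varepsilon\le t-W<X+Y).$$

Let $\varphi=qf$. Because $q$ is nondecreasing, $\varphi$ also satisfies (1). Apply Lemma 5.2, using $\xi\ge\eta$ in the first term and $\xi\le1$ in the second:
$$\Delta^{\mathsf{BurstNudge}}(t)\ge p_sp_\ell\,\mathbf E\left[\eta\int_Y^{x_2}\varphi(t-u)\,du-\int_{X+Y-\varepsilon}^{X+Y}\varphi(t-u)\,du\right].\tag{5}$$
Here $X$ and $Y$ denote independent sizes conditioned to be large and small, respectively.

*Comparing the two.* Let $d=(x_2-x_1)/2$. By (2), $\varepsilon\le d$. If $u\in[X+Y-\varepsilon,X+Y]$ and $u'\in[x_1,x_1+d]$, then $0\le u-u'\le x_3$. By (1),
$$\varphi(t-u)\le He^{\delta x_3}\varphi(t-u').$$
Averaging over $u'$, integrating over $u$, and using (2) gives
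$$\int_{X+Y-\varepsilon}^{X+Y}\varphi(t-u)\,du\le\frac{\varepsilon He^{\delta x_3}}{d}\int_{x_1}^{x_1+d}\varphi(t-u')\,du'\le\frac\eta2\int_Y^{x_2}\varphi(t-u)\,du.$$
Substituting into (5),
$$\Delta^{\mathsf{BurstNudge}}(t)\ge\frac{\eta\,p_sp_\ell}2\,\mathbf E\int_Y^{x_2}\varphi(t-u)\,du.\tag{6}$$

If $t>s_{\min}$, then $Y<t$ with positive probability. In that case the integrand is positive for $Y<u<\min(t,x_2)$. This proves stochastic improvement.

If $t\ge x_2+\varepsilon$, then $q(t-u)=q(\varepsilon)$ for $u\le x_2$. Restricting the integral in (6) to $[x_1,x_2]$ gives (3). ∎

## 6 Proof of Theorem 4.2: Improvement by Exchange

Call $T-1$ a job's *delay*. An exchange in Scenario I leaves the pair of delays of its two jobs unchanged. It helps later jobs overall, but it can increase the number with very small positive delays. The rarer exchanges in Scenario II offset this, at a cost of order $h^2$ against a gain of order $h$.

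### 6.1 Intermediate Lemmas

Let $U$ be the FCFS delay of the preempted job. In Scenario I, job $k+1$ finds jobs $1,\dots,k$ in service, and
$$r\in[h,2h],\qquad r+r'\le5h,\qquad U=0.\tag{7}$$
In Scenario II, job $k+j$ runs during $[a_j+1,a_j+2]$ under FCFS, for $1\le j\le k$. Job $2k+1$ finds these $k$ jobs in service, and
$$r\in[5h,6h],\qquad r+r'\le13h,\qquad U=a_k+1-a_{2k}\in[\tfrac14,\tfrac13].\tag{8}$$

For a function $F$ of $(r,r',U)$, write
$$\langle F\rangle=\mathbf E[F\mid\text{Scenario I}]+2\bar\psi h\,\mathbf E[F\mid\text{Scenario II}].$$
For $z\ge0$, define two functions and an operator:
$$Q(z)=\big\langle\mathbf 1(z<r)-\mathbf 1(U\le z<U+r)\big\rangle,$$
$$R(z)=\Big\langle\int_{1-z}^{1+r-z}\psi_k-\int_{r'-z}^{r+r'-z}\psi_{k-1}\Big\rangle,$$
$$(Kg)(z)=\int_0^\infty g(y)\,\psi_k(y+1-z)\,dy.$$

**Lemma 6.1.** *The mean number $L$ of jobs in a cycle is finite, and for $z\ge0$,*
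$$\Delta^{\mathsf{Exchange}}(1+z)=\frac\alpha L\Big(Q(z)+\sum_{n\ge0}(K^nR)(z)\Big).\tag{9}$$

*Proof.* A cycle with no exchange is an FCFS cycle. Just after an exchange, every workload in both systems is at most $2$. By monotonicity, the cycle ends no later than the first arrival that finds an FCFS system started from $(2,\dots,2)$ empty.

That takes finitely many arrivals on average. Indeed, with positive probability an FCFS cycle opens with $3k$ arrivals in less than one time unit. It then reaches a state at least as large as $(2,\dots,2)$, and FCFS cycles have finite mean. Hence $L<\infty$.

By the renewal-reward theorem, $L\,\Delta^{\mathsf{Exchange}}(1+z)$ is the expected reduction per cycle in the number of jobs with delay above $z$. A cycle contains an exchange of the first kind with probability $\alpha$, and one of the second kind with probability $2\bar\psi h\alpha$.

*The two exchanged jobs.* Their delays change from $(r,U)$ to $(0,U+r)$. This contributes $\alpha Q(z)$.

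*Later jobs.* We may sum over all later jobs as though no further exchange occurred, since the two systems would then agree after the cycle ends. The sum converges absolutely in mean because $L<\infty$.

Measure time from the exchange, and let $r=r_1\le\dots\le r_k=r'$ be the remaining sizes. The sorted times at which servers become available to later arrivals are
$$(r_2,\dots,r_{k-1},\ r',\ 1+r)\quad\text{under FCFS},$$
$$(r_2,\dots,r_{k-1},\ r+r',\ 1)\quad\text{under Exchange}.$$
In each list the entries differ by at most $1$. With unit sizes, later arrivals therefore use the servers cyclically in the listed order. Only two subsequences of jobs are affected: those starting with the $(k-1)$st and the $k$th later arrival.

Let $E_m$ be the time of the $m$th later arrival, which has density $\psi_m$. The first delays in the two subsequences change as follows:
$$(r'-E_{k-1})^+\ \to\ (r+r'-E_{k-1})^+,\qquad(1+r-E_k)^+\ \to\ (1-E_k)^+.$$
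These two jobs contribute $\alpha R(z)$.

Along each subsequence, delays follow $w\mapsto(w+1-E)^+$, where $E$ is independent of $w$ and has density $\psi_k$. Suppose two distributions on $[0,\infty)$ have tail functions differing by $g$, and set $g=0$ on the negative axis. After one step their tails at $z\ge0$ differ by $\mathbf E[g(z-1+E)]=(Kg)(z)$. So the two jobs $n$ steps further along contribute $\alpha(K^nR)(z)$. ∎

**Lemma 6.2.** *Let $c=\inf_{[1/8,\,2]}\psi_k>0$. There is a constant $B$, independent of $h$, such that for $z\ge0$,*
$$Q(z)\ge2\bar\psi h\,\mathbf 1(z<5h)-12\bar\psi Bh^2\,\mathbf 1(z\le\tfrac12),\tag{10}$$
$$R(z)\ge ch\,\mathbf 1(z\le\tfrac12)-2\bar\psi h\,\mathbf 1(z<5h)-12\bar\psi^2h^2\,\mathbf 1(z<13h).\tag{11}$$

*Proof.* Scenario I contributes nothing to $Q$, because $U=0$.

In Scenario II, condition on all of $a_2,\dots,a_{2k+1}$ except $a_{2k}$. This fixes $r$. The time $a_{2k}$ ranges over an interval of length $1/12$, with density proportional to
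$$\psi(a_{2k}-a_{2k-1})\,\psi(a_{2k+1}-a_{2k}).$$
Both arguments lie in $[1/6,2]$. So the conditional density of $U$ is at most
$$B=12\Big(\bar\psi\Big/\inf_{[1/6,\,2]}\psi\Big)^2.$$
The event $U\le z<U+r$ thus has conditional probability at most $6Bh$, and it is impossible for $z>1/2$. Since $r\ge5h$, (10) follows.

In the definition of $R$, the first integral is at least $cr\,\mathbf 1(z\le\frac12)$. The second is at most $\bar\psi r\,\mathbf 1(z<r+r')$. Now (7) and (8) give (11). ∎

### 6.2 Main Proof

We show that $Q+R$ and each later term in (9) are nonnegative, and that at each $z$ some term is positive. Adding (10) and (11) cancels the terms on $[0,5h)$ and leaves
$$Q(z)+R(z)\ge\big(ch-12\bar\psi(B+\bar\psi)h^2\big)\,\mathbf 1(z\le\tfrac12).$$
This is nonnegative for small $h$.

Next consider $KR$. The negative terms in (11) are supported on $[0,13h)$, and their integral is $O(h^2)$.

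- If $z\ge1+13h$, then $\psi_k(y+1-z)=0$ for $y<13h$. Hence $(KR)(z)\ge0$.
- If $0\le z<1+13h$, then $y+1-z\in[1/8,2]$ for every $y\in[1/4,1/2]$. Since $\psi_k\le\bar\psi$, we get $(KR)(z)\ge c^2h/4-O(h^2)$, uniformly in $z$.

For small $h$, then, $KR$ is nonnegative everywhere and positive on $[0,1)$.

The operator $K$ preserves nonnegativity. If $g\ge0$ is positive on $[0,n)$, then $Kg$ is positive on $[0,n+1)$, because $\psi_k>0$ on $(0,\infty)$. So for every $n\ge1$, the function $K^nR$ is nonnegative everywhere and positive on $[0,n)$. By (9), $\Delta^{\mathsf{Exchange}}(1+z)>0$ for all $z\ge0$. ∎

## 7 Proof of Theorem 4.3: Impossibility

Take $S=1$. We use a standard counting argument to show that FCFS minimizes mean response time.

Let $c_1\le\dots\le c_n$ be the sorted completion times of jobs $1,\dots,n$ under $\pi$. Fix $j\le n$ and an integer $m$ with $0\le m<j/k$. Of the first $j$ of these jobs to complete, at least $mk+1$ have index at least $j-mk$. They are served entirely within $[a_{j-mk},c_j]$.

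If $\pi$ is nonpreemptive, some server runs at least $m+1$ of them. If $k=1$, the only server does. In both cases $c_j\ge a_{j-mk}+m+1$. Summing over $j$,
$$\sum_{j=1}^nT_j^\pi=\sum_{j=1}^n(c_j-a_j)\ge\sum_{j=1}^n\ \max_{0\le m<j/k}\big(m+1-(a_j-a_{j-mk})\big).$$

Under FCFS with unit sizes, $W_j=(W_{j-k}+1-(a_j-a_{j-k}))^+$. So $T^{\mathsf{FCFS}}$ is distributed as the same maximum taken over all $m\ge0$. Its mean is finite, because the underlying random walk has negative drift and increments bounded above.

By monotone convergence, the mean of the $j$th term on the right tends to $\mathbf E[T^{\mathsf{FCFS}}]$. Taking expectations, dividing by $n$, and letting $n\to\infty$ gives $\mathbf E[T^\pi]\ge\mathbf E[T^{\mathsf{FCFS}}]$. Thus $\int_0^\infty\Delta^\pi\le0$. If $\Delta^\pi\ge0$, right-continuity forces $\Delta^\pi=0$ everywhere. ∎

## 8 Proof of Theorem 4.5: Asymptotic Improvement

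By (3), it suffices to show that
$$\mathbf P\{T^{\mathsf{FCFS}}>t\}=O\big(\mathbf P\{t-x_2<W\le t-x_1\}\big).\tag{12}$$
Under (a), the probability on the right is asymptotic to $C(e^{\theta x_2}-e^{\theta x_1})e^{-\theta t}$, so (12) holds.

Under (b), say $S\le b$, we use a drift argument. Let $Z_i$ be the sum of the entries of $V_i$. The least-work rule keeps all workloads within $b$ of one another, so
$$kW_i\le Z_i\le k(W_i+b).$$
Choose $m$ large enough that $\nu=k\,\mathbf E[\min(A,m)]-\mathbf E[S]>0$.

Fix $z\ge kb$ and let $D=(Z_1-z)^+-(Z_0-z)^+$. Then $\mathbf E[D]=0$. This follows from stationarity if both positive parts are capped at $n$, and we may let $n\to\infty$ because the capped difference is bounded in absolute value by $S_0+kA_0$. There are three cases.

- If $Z_0\le z-b$, then $D=0$.
- If $Z_0>z+km$, every server holds at least $m$ work, so $D\le S_0-k\min(A_0,m)$.
- Otherwise, $D\le b$.

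Taking expectations gives
$$\nu\,\mathbf P\{Z_0>z+km\}\le b\,\mathbf P\{z-b<Z_0\le z+km\}.$$
With $z=ku+b$ and $u\ge b$, this yields
$$\mathbf P\{W>u\}\le\mathbf P\{Z_0>ku\}\le(1+b/\nu)\,\mathbf P\{u-b<W\le u+b+m\}.$$

For large $t$, take $u=t-x_2-b-m$. Then
$$\mathbf P\{T^{\mathsf{FCFS}}>t\}\le\mathbf P\{W>u\}\le(1+b/\nu)\,\mathbf P\{t-x_2-2b-m<W\le t-x_2\}.$$
The last interval has fixed length and lies immediately to the left of $(t-x_2,t-x_1]$. So (1) gives (12). ∎

## 9 Proof of Theorem 4.6: Two-Class Nudge

Let $c=\mathbf E[e^{-\delta A}]/H\le1$. Because $S>0$, we can choose $b>0$ with $\mathbf P\{S>2b\}>0$ and
$$\mathbf P\{S\le b\}\le\tfrac c2\,\mathbf P\{S>2b\}.$$
Take any cutoff $0<x\le cbe^{-\delta b}/(4H)$. In particular $x\le b/2$.

Let $X\sim[S\mid S\ge x]$ and $Y\sim[S\mid S<x]$ be independent. Put $p=\mathbf P\{S\ge x\}\,\mathbf P\{S<x\}$, which is positive.

By (1), the density of $W_0-A_0$ at $v>0$ is
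$$\int_0^\infty\psi(s)f(v+s)\,ds\ge cf(v).$$
Apply Lemma 5.1 with $G=A_0$, dropping the condition $A_0\le W_0$ from the loss term:
$$\frac{\Delta^{\mathsf{Nudge}}(t)}p\ge c\,\mathbf E\int_Y^xf(t-u)\,du+c\,\Gamma-\mathbf E\int_X^{X+x}f(t-u)\,du,\tag{13}$$
where $\Gamma=\mathbf E\int_x^Xf(t-u)\,du\le1$. We show that the last expectation in (13) is at most $c\Gamma$ by splitting it according to $X$.

- The part with $X\le b$ is at most
$$\mathbf P\{X\le b\}\int_x^{2b}f(t-u)\,du\le\tfrac c2\,\mathbf P\{X>2b\}\int_x^{2b}f(t-u)\,du\le\tfrac c2\Gamma.$$
- If $X>b$, then $[X-b/2,X]\subseteq[x,X]$, and (1) gives
$$\int_X^{X+x}f(t-u)\,du\le\frac{2x}bHe^{\delta b}\int_{X-b/2}^Xf(t-u)\,du\le\frac c2\int_x^Xf(t-u)\,du.$$
So this part is also at most $\frac c2\Gamma$.

Therefore
$$\Delta^{\mathsf{Nudge}}(t)\ge pc\,\mathbf E\int_Y^xf(t-u)\,du.$$
Since $s_{\min}=0$, we have $\mathbf P\{Y<t\}>0$ for every $t>0$, and the right side is positive. ∎

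## 10 The Policies in Practice

BurstNudge needs only the bookkeeping of least-work dispatching. Condition (2) is explicit and does not require the waiting time distribution.

The window also need not shrink in heavy traffic. For Poisson arrivals and fixed $S$ and $k$, the constants $H$ and $\delta$ are continuous in the arrival rate, up to and including $\rho=1$. So for any $\rho_0>0$, one choice of parameters works at all loads in $[\rho_0,1)$.

The gains we guarantee are small, however, and the bound (3) deteriorates quickly with $k$. We have not optimized the constants or run simulations. Exchange acts in very few states, and its purpose is to settle existence.

## 11 Conclusion

With known sizes and regular renewal arrivals, FCFS can be stochastically improved upon in every stable queue except the single-server queue with deterministic sizes. Preemption is needed only when sizes are deterministic.

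Two questions remain open here. How large can the improvement be made with several servers, while keeping it at every threshold? And what replaces Corollary 4.4 when gaps between arrivals are bounded away from zero, so that bursts cannot occur?

## Appendix A: Proof of Lemma 3.3

Let $M_i$ be the smallest workload just after job $i$ is assigned. Then
$$W_i\le M_i\le W_i+S_i,\qquad W_{i+1}=(M_i-A_i)^+,$$
and $A_i$ is independent of $M_i$. So on $(0,\infty)$, $W$ has the density
$$f(v)=\mathbf E[\psi(M_0-v);\ M_0>v].$$

For $v>0$, define
$$\mu(v)=\mathbf E\big[e^{-\delta(v-W)};\ W\le v\big].$$
This is positive because $\mathbf P\{W=0\}>0$, and $e^{\delta v}\mu(v)$ is nondecreasing. We show that $f$ lies within constant factors of $\mu$.

**Upper bound.** If $M_0>v$ and $A_0\in[M_0-v,\,M_0-v+1)$, then $W_1\in(v-1,v]$. By regularity,
$$\mathbf P\{v-1<W\le v\}\ge\mathbf E\Big[\int_0^1\psi(M_0-v+u)\,du;\ M_0>v\Big]\ge e^{-\kappa}f(v).$$
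The left side is at most $e^\delta\mu(v)$, so
$$f(v)\le e^{\kappa+\delta}\mu(v).\tag{14}$$

**Lower bound.** Call job $i$ *steep* if $S_i\in[s_1,s_2]$ and $A_i\le s_1/(2k)$. Jobs are steep independently, each with probability $\beta$. If job $i$ is steep, then $W_{i+1}\le W_i+s_2$.

Suppose jobs $i,\dots,i+k-1$ are all steep. Two of the jobs $i,\dots,i+k$ share a server, and FCFS start times are nondecreasing. So job $i+k$ starts at least $s_1$ after job $i$ starts. It arrives at most $s_1/2$ after job $i$ arrives. Hence
$$W_{i+k}\ge W_i+s_1/2.$$

Fix $v>0$, and set
$$I=[v+1,\ v+1+s_2],\qquad n(w)=k\lceil2(v+1-w)/s_1\rceil.$$
Suppose $W_0=w\le v$ and jobs $0,\dots,n(w)-1$ are steep. Then $W_{n(w)}\ge v+1$, and the first waiting time to reach $v+1$ lies in $I$. So $W_j\in I$ for some $1\le j\le n(w)$. By stationarity,
$$\mathbf P\{W\in I\}=\sum_{j\ge1}2^{-j}\,\mathbf P\{W_j\in I\}\ge\mathbf E\big[(\beta/2)^{n(W_0)};\ W_0\le v\big]\ge(\beta/2)^ke^{-\delta}\mu(v).$$
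The last step uses $n(w)\le k+2k(v+1-w)/s_1$ and the definition of $\delta$.

If $W_0\in I$ and $S_0\le s_2$, then $M_0-v\in[1,1+2s_2]$. Since $\mathbf P\{S\le s_2\}\ge\beta$,
$$f(v)\ge\beta\Big(\inf_{[1,\,1+2s_2]}\psi\Big)(\beta/2)^ke^{-\delta}\mu(v)=\frac{e^{\kappa+\delta}}H\,\mu(v)>0.\tag{15}$$

**Combining the bounds.** For $0<w\le v$, (14) and (15) give
$$f(w)\le e^{\kappa+\delta}\mu(w)\le e^{\kappa+\delta}e^{\delta(v-w)}\mu(v)\le He^{\delta(v-w)}f(v).\qquad∎$$
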